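# The k-Nearest-Neighbor Classifier on Randomly Oriented Problems: A Sharp Curse of Dimensionality for Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study the finite-sample risk of the k-nearest-neighbor classifier when a fixed two-class problem is padded with standard normal noise to dimension n and then rotated at random. The class means are assumed to differ, and the class densities to have square-integrable ratios to the standard normal density. The norm, the number of neighbors and the voting threshold are arbitrary, but do not depend on the rotation. We prove that with $e^{o(n)}$ reference vectors the classifier is, for almost all rotations, asymptotically no better than the best half-space whose normal is the difference of the class means. The Euclidean norm comes within any fixed tolerance of that risk with $O(n)$ vectors. Every target strictly between that risk and the Bayes risk requires $e^{\Theta(n)}$ vectors, even with the best norm and the best k. The exponential case occurs already for two normal classes with a common covariance matrix.*

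## 1 Introduction

The k-nearest-neighbor classifier labels a point of $\mathbb{R}^n$ by polling the $k$ closest members of a labeled reference sample of size $m$. Its infinite-sample behavior was settled by Cover and Hart [4] and by Stone [18]. Snapp and Venkatesh [15] showed that, for smooth problems and fixed $k$, the risk approaches its limit through a series in $m^{-1/n}$ that begins with $c_2m^{-2/n}$. They later studied how this series depends on the metric [16]. Expansions that allow $k$ to grow appear in [3, 9].

These formulas suggest that an acceptable risk costs exponentially many reference vectors. They are derived with $n$ fixed, however, and leave two questions open:

1. For a given problem, which risks require a sample of exponential size once $k$ is chosen well?
2. Can a better norm remove this requirement?

We answer both for a family that contains the normal example of [15]. A fixed problem in $\mathbb{R}^p$ is placed in a randomly oriented subspace of $\mathbb{R}^n$, and the remaining directions carry standard normal noise. Let $R_B$ be the Bayes risk, and let $R_{\rm lin}$ be the least risk of a half-space whose normal is the difference of the class means. Let $m^*(n,R)$ be the smallest sample size at which *some* norm, *some* $k$ and *some* voting threshold give risk at most $R$, averaged over the orientation. If the means differ and an integrability condition holds, we prove that

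$$
m^*(n,R)=\begin{cases}O(n), & R>R_{\rm lin},\\ e^{\Theta(n)}, & R_B<R<R_{\rm lin}.\end{cases}\tag{1}
$$

The main result is the lower bound in the second line. Below exponential sample size, no norm chosen in advance takes the classifier beyond one family of linear rules. The barrier is specific to the algorithm: a vote with signed weights, equally ignorant of the orientation, approaches $R_B$ with polynomially many vectors.

The closest earlier results known to us each treat a particular metric. Langley and Iba [11] and Okamoto and Yugami [13] analyze Boolean problems with irrelevant attributes. Pestov [14] examines the rule in high dimensions, and Gadat, Gerchinovitz and Marteau [8] give a logarithmic lower bound in a Gaussian functional model. Aggarwal, Hinneburg and Keim [1] argue that changing the metric improves the contrast between distances. We know of no earlier exponential lower bound for a fixed problem that holds for all norms and all $k$. Large $k$ is the difficult case, because it averages away the noise and exposes very small differences between the classes. Concentration of distances therefore does not decide the matter, as the first line of (1) shows.

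Section 2 defines the classifier. Section 3 states the hypotheses and theorems, and Section 4 proves the lower bound. Section 5 proves the upper bounds and works out two examples. Section 6 discusses the limits of the result.

We write $\gamma_d$ for the standard normal measure on $\mathbb{R}^d$ and for its density, and put $\gamma=\gamma_n$. For a vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squared entries. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_2$ is the norm of $L^2(\gamma_p)$. The letters $c,C$ denote positive constants that do not depend on $n$, $m$, $k$ or the classifier's norm. The symbols $O_P$ and $o_P$ denote orders in probability.

## 2 The k-nearest-neighbor classifier

Classes 1 and 2 have priors $P_1,P_2>0$ and densities $f_1,f_2$ on $\mathbb{R}^p$. An *orientation* is an $n\times p$ matrix $U$ with orthonormal columns. A feature vector $X\in\mathbb{R}^n$ of class $\ell$ has $U^TX$ distributed according to $f_\ell$. Its component orthogonal to the columns of $U$ is independent and standard normal. The reference sample consists of $m$ independent labeled vectors.

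A classifier is specified by a norm on $\mathbb{R}^n$ with closed unit ball $K$, an integer $1\le k\le m$, and an integer *quota* $j$. It assigns $x$ to class 1 when at least $j$ of the $k$ reference vectors nearest to $x$ belong to class 1. Majority voting corresponds to odd $k$ and $j=(k+1)/2$. Distance ties have probability zero.

Define

$$
q=\frac{P_1f_1+P_2f_2}{\gamma_p},\qquad g=\frac{P_1f_1-P_2f_2}{\gamma_p},\qquad h=\frac{P_1P_2(f_1-f_2)}{\gamma_p}.
$$

Then $P_1f_1/\gamma_p=P_1q+h$, $|h|\le q$, and $\int h\,d\gamma_p=0$. For a function $\phi$ on $\mathbb{R}^p$, put $\phi_U(y)=\phi(U^Ty)$. The *mass* of a set $S\subset\mathbb{R}^n$ is $\int_Sq_U\,d\gamma$, the probability that a feature vector falls in $S$.

## 3 Finite-sample risk

Let $R_m(U)$ be the probability of misclassifying an independent test vector. It is averaged over the reference sample, with $U$ held fixed. Throughout, $\mathbf P_U$ and $\mathbf E_U$ refer to a uniformly distributed orientation.

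### 3.1 Hypotheses

**H1.** $\int f_\ell(u)^2/\gamma_p(u)\,du<\infty$ for $\ell=1,2$.

**H2.** The means $\mu_1,\mu_2$ of $f_1,f_2$ differ.

Put $\mu=\int u\,h(u)\,d\gamma_p=P_1P_2(\mu_1-\mu_2)$, and

$$
R_{\rm lin}=\min_{-\infty\le t\le\infty}\Big(P_1-\int_{\mu\cdot u>t}g\,d\gamma_p\Big).
$$

REMARKS: No smoothness is assumed. H1 holds for bounded densities with bounded support, and for finite normal mixtures whose covariance matrices have all eigenvalues below 2. It also holds for every measurable labeling, random or deterministic, of standard normal features.

### 3.2 The main theorem

**Theorem 3.1** *Assume H1 and H2. For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that, whenever $n\ge n_0$ and $m\le e^{\delta n}$, every norm on $\mathbb{R}^n$, every $k\le m$ and every quota satisfy*

$$
\mathbf P_U\big[R_m(U)<R_{\rm lin}-\varepsilon\big]\le\varepsilon .
$$

Both the level $R_{\rm lin}$ and the exponential scale are sharp.

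**Theorem 3.2** *Assume H1 and H2, and use the Euclidean norm. For every $\varepsilon>0$ there is an integer $C$ such that, for all large $n$ and all $U$:*

*(a) with $m=2Cn$, $k=Cn$ and a suitable quota independent of $U$, $R_m(U)\le R_{\rm lin}+\varepsilon$;*

*(b) with $m=\lceil e^{Cn}\rceil$, a suitable fixed $k$ and majority voting, $R_m(U)\le R_B+\varepsilon$.*

Together the two theorems give (1).

REMARKS: In Theorem 3.1 the norm, $k$ and the quota may depend on $n$, $m$, the priors and the densities. They may not depend on $U$.

The theorem extends to nonzero seminorms: add $\tau|\cdot|$, let $\tau\to0$, and use that ties have probability zero. It therefore covers any linear reduction of dimension fixed in advance, followed by any norm.

For comparison, let $H_\iota$ run through the orthonormal product Hermite polynomials on $\mathbb{R}^n$ of degree at most $D$. Classify by the sign of
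$$\hat g(x)=m^{-1}\sum_i\pm\sum_\iota H_\iota(X^i)H_\iota(x),$$
where the sign is the label of the reference vector $X^i$. The mean of $\hat g$ is the projection of $g_U$ on polynomials of degree at most $D$. Its integrated variance is at most $m^{-1}\|q\|_2\sum_\iota\|H_\iota\|_{L^4(\gamma)}^2=O(n^D/m)$. The excess risk is at most $\|\hat g-g_U\|_{L^1(\gamma)}$. So this rule reaches $R_B+\varepsilon$ with $O(n^D)$ vectors, where $D$ depends only on $\varepsilon$ and the problem.

## 4 Proof of the main theorem

It suffices to consider an arbitrary sequence of classifiers with $n\to\infty$ and $\log m=o(n)$, and to prove that $\mathbf E_U(R_{\rm lin}-R_m(U))_+\to0$. If $k=m$, the decision ignores the test vector and $R_m(U)\ge\min(P_1,P_2)\ge R_{\rm lin}$. We thus assume $k<m$. Put

$$\lambda^2=2\log(mn),\qquad\text{so that}\qquad \lambda=o(\sqrt n).$$

Let $B$ be the ball about the test vector that reaches its $(k+1)$st neighbor, and let $\alpha$ be its mass. Whatever the test vector and $U$, the variable $\alpha$ is distributed as the $(k+1)$st smallest of $m$ uniform variables. In particular $\mathbf P[\alpha<e^{-\lambda^2}]\le me^{-\lambda^2}\to0$. Given $B$, the number of class-1 votes is binomial with parameters $k$ and

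$$
\eta=P_1+\frac1\alpha\int_Bh_U\,d\gamma .\tag{2}
$$

Let $\Pi(\eta)$ be the probability that this number is at least $j$. Extended by constants outside $[0,1]$, the function $\Pi$ is nondecreasing and $m$-Lipschitz. The risk $R_m(U)$ is the average over $\alpha$ of

$$
R^\alpha(U)=P_1-\mathbf E_X\big[g(U^TX)\,\Pi(\eta)\big].\tag{3}
$$

In (3) and for the rest of this section, $X$ is *standard normal and independent of $U$*, and $B$ is the ball of mass $\alpha$ about $X$. It remains to show that

$$
\mathbf E_U(R_{\rm lin}-R^\alpha(U))_+\to0\tag{4}
$$

for every deterministic sequence $\alpha\in[e^{-\lambda^2},1)$.

We shall show that $\eta$ is nearly an affine function of $U$. Its fluctuations may be extremely small and still decide the vote, so the error must be small *relative to those fluctuations*.

### 4.1 Four known facts

**F1** (Talagrand [19]). If $Y$ has law $\gamma(\cdot\mid S)$, it can be coupled with a standard normal $G$ so that $\mathbf E|Y-G|^2\le2\log(1/\gamma(S))$.

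**F2** (Poincaré inequalities). For smooth $F$ and standard normal $G$, $\operatorname{Var}F(G)\le\mathbf E|\nabla F(G)|^2$. For a uniform orientation and $n\ge p+2$, $\operatorname{Var}F(U)\le (C/n)\,\mathbf E_U|\nabla^{\tan}F|^2$. Here $\nabla^{\tan}$ is the part of the gradient tangent to $\{U^TU=I\}$. The second inequality follows from the logarithmic Sobolev inequality on $SO(n)$ [12, Ch. 5].

**F3** [12, Ch. 2]. For a fixed number of orthonormal vectors $e_i$, the joint law of the vectors $\sqrt n\,U^Te_i$ converges in total variation to that of independent standard normal vectors.

**F4** (Fathi [7, Thm. 2.3 and Cor. 2.4], building on Klartag [10] and Caffarelli [2]). Let $Y$ have law $\gamma(\cdot\mid S)$ for a convex body $S$, and let $b=\mathbf EY$. There is a *symmetric* matrix field $N=N(Y)$ with $0\preceq N\preceq I$ such that, for smooth $F$,

$$
\mathbf E[(Y-b)F(Y)]=\mathbf E[(I-N)\nabla F(Y)].\tag{5}
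$$

For such a body we write $A=I-\operatorname{Cov}Y$. Taking $F$ linear in (5) gives $A=\mathbf EN\succeq0$.

We also need two elementary estimates. For a unit vector $e$, we have $\mathbf E_U|U^Te|^2=p/n$ and $\mathbf E_U|U^Te|^8\le Cn^{-4}$. Next, let $\mathcal A=\{y:0.9n\le|y|^2\le1.1n\}$. For $y\in\mathcal A$, the density of $U^Ty$ is a bounded multiple of $(1-|u|^2/|y|^2)_+^{(n-p-2)/2}$, and so is at most $Ce^{-0.45|u|^2}$ for large $n$. Its ratio to $\gamma_p$ is therefore bounded in $L^3(\gamma_p)$. Hölder's inequality gives

$$
\big(\mathbf E_U|\phi(U^Ty)|^{4/3}\big)^{3/4}\le C\|\phi\|_2,\qquad y\in\mathcal A.\tag{6}
$$

### 4.2 Averages over a fixed set

The first lemma is a form of the principle that typical projections are normal [6].

**Lemma 4.1** *For $\phi\in L^2(\gamma_p)$, uniformly over Borel sets $S$ with $\gamma(S)\ge e^{-3\lambda^2}$,*

$$
\mathbf E_U\Big|\frac1{\gamma(S)}\int_S\phi_U\,d\gamma-\int\phi\,d\gamma_p\Big|\to0 .
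$$

*Proof.* For Lipschitz $\phi$, the coupling F1 bounds the left side by $C\lambda/\sqrt n$. For arbitrary $\phi$, the left side is at most $C\|\phi\|_2$: use (6) on $S\cap\mathcal A$, and Cauchy–Schwarz with $\gamma(\mathcal A^c)\le e^{-cn}$ on $S\setminus\mathcal A$. Lipschitz functions are dense in $L^2(\gamma_p)$. ∎

Convexity gives a relative error.

**Lemma 4.2** *Let $\phi\in L^2(\gamma_p)$ and $\mu_\phi=\int u\,\phi(u)\,d\gamma_p$. Consider a sequence of convex bodies $S$ with $\gamma(S)\ge e^{-2\lambda^2}$, and numbers $s\ge e^{-\lambda^2}$, such that*

$$
|b|=O(s\sqrt n),\qquad \operatorname{tr}A=O(sn),\qquad \|A\|_{\rm op}=o(sn).\tag{7}
$$

*Let $Y$ have law $\gamma(\cdot\mid S)$, and put $a_\phi=\mathbf E_U\mathbf E_Y\phi(U^TY)$. Then $a_\phi=\int\phi\,d\gamma_p+O(s)$, and*

$$
\mathbf E_U\big|\mathbf E_Y\phi(U^TY)-a_\phi-\mu_\phi\cdot U^Tb\big|=o(s).\tag{8}
$$

*Proof.* We first show that, with constants independent of $\phi$,

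$$
\mathbf E_U\Big|\mathbf E_Y\phi(U^TY)-\int\phi\,d\gamma_p\Big|\le C\|\phi\|_2\Big(\frac{|b|}{\sqrt n}+\frac{\operatorname{tr}A}n+e^{-cn}\Big).\tag{9}
$$

We may assume $\int\phi\,d\gamma_p=0$. Choose a smooth $\chi:\mathbb{R}^n\to[0,1]$ that is supported in $\mathcal A$, equals 1 for $0.95n\le|y|^2\le1.05n$, and has $|\nabla\chi|\le1$. By Cauchy–Schwarz, $(1-\chi)\phi_U$ contributes at most $\|\phi\|_2e^{-cn}$.

By (6), it is enough to bound the contribution of $\chi\phi_U$ when $\phi$ is a polynomial. Expansion in Hermite polynomials gives a polynomial $\psi$ with $u\cdot\nabla\psi-\Delta\psi=\phi$ and $\|\nabla\psi\|_2,\|\nabla^2\psi\|_2\le\|\phi\|_2$. Apply (5) to the components of $\chi(y)\,U\nabla\psi(U^Ty)$ and take the trace:

$$
\mathbf E_Y[\chi\phi_U]=\mathbf E_Y\Big[\chi\,U^Tb\cdot\nabla\psi-\chi\operatorname{tr}(U^TNU\,\nabla^2\psi)+\nabla\chi^T(I-N)U\nabla\psi\Big].
$$

For fixed $Y$, the $L^4(\mathbf P_U)$ norms of $|U^Tb|$ and $\operatorname{tr}U^TNU$ are at most $C|b|/\sqrt n$ and $C\operatorname{tr}N/n$. The last term vanishes except on an event for $Y$ of probability at most $e^{-cn}$. Hölder's inequality with exponents 4 and 4/3, together with (6), now gives (9).

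Next let $\phi$ be smooth with compact support, and put $F(U)=\mathbf E_Y\phi(U^TY)-\mu_\phi\cdot U^Tb$. By (5), its gradient in the space of $n\times p$ matrices is

$$
\nabla F=b\,(\mathbf E_Y\nabla\phi-\mu_\phi)^T+U\,\mathbf E_Y\nabla^2\phi-\mathbf E_Y[NU\nabla^2\phi].
$$

The middle term is $U$ times a symmetric matrix, so it is normal to $\{U^TU=I\}$. Since $\mu_\phi=\int\nabla\phi\,d\gamma_p$, F1 bounds the mean square of the first term by $C|b|^2\lambda^2/n$. For unit vectors $e$ and $w$, positivity of $N$ and Cauchy–Schwarz give

$$
\big|\mathbf E_Y[e^TNU\nabla^2\phi\,w]\big|^2\le C\,(e^TAe)\operatorname{tr}(U^TAU).
$$

The last term therefore has mean square at most $C\|A\|_{\rm op}\operatorname{tr}A/n$. By F2 and (7),

$$
\operatorname{Var}F(U)\le\frac C{n^2}\big(|b|^2\lambda^2+\|A\|_{\rm op}\operatorname{tr}A\big)=o(s^2).
$$

This proves (8) for a dense class of $\phi$. The expression inside the absolute value in (8) is linear in $\phi$, and by (9) its mean modulus is at most $Cs\|\phi\|_2$. Hence (8) holds for all $\phi$. The estimate of $a_\phi$ follows from (9). ∎

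### 4.3 Balls with a random center

An arbitrary convex body need not satisfy (7) with $s$ of order $|b|/\sqrt n$. For instance, a ball centered at the origin has $b=0$. We show that a ball with a random center does satisfy it. Put

$$\Phi(x,r)=-\log\gamma(x+rK).$$

Let $b$ and $A$ be the quantities of F4 for the body $x+rK$, and put $Z=Y-b$. Differentiating $\int_{rK}\gamma(x+w)\,dw$ in $x$ gives

$$
\nabla\Phi=b,\qquad\nabla^2\Phi=A,\qquad\nabla^3\Phi=T:=\mathbf E[Z\otimes Z\otimes Z].
$$

Thus $\Phi$ is convex in $x$. It is also even. These facts and F1 give

$$
b\cdot x\ge0,\qquad|b|^2\le2\Phi .\tag{10}
$$

**Lemma 4.3** *Let $t=\operatorname{tr}A+ne^{-\lambda^2}$. For every $r$ and $x$, the derivatives in $x$ satisfy $|\nabla A|+|\nabla t|\le C\lambda t$.*

*Proof.* Apply (5) to $(v\cdot Z)^2$ in the direction $e$, and to $(v\cdot Z)(e\cdot Z)$ in the direction $v$. Since $\mathbf EZ=0$ and $N$ is symmetric,

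$$
\begin{aligned}
T(v,v,e)&=-2\,\mathbf E[(e^TNv)(v\cdot Z)],\\
T(v,v,e)&=-\mathbf E[(v^TNv)(e\cdot Z)]-\mathbf E[(e^TNv)(v\cdot Z)].
\end{aligned}
$$

Eliminating the common term yields $T(v,v,e)=-2\,\mathbf E[(v^TNv)(e\cdot Z)]$.

By convexity of $\Phi$,
$$\log\mathbf Ee^{w\cdot Y}=|w|^2/2+\Phi(x,r)-\Phi(x-w,r)\le|w|^2/2+w\cdot b.$$
Hence $\mathbf P[|e\cdot Z|>\tau]\le2e^{-\tau^2/2}$ for unit $e$. Truncating $|e\cdot Z|$ at $2\lambda$ gives

$$
|T(v,v,\cdot)|\le4\lambda\,v^TAv+4|v|^2e^{-2\lambda^2}.
$$

Summing over an orthonormal basis of vectors $v$ bounds $|\nabla t|$. For the other bound let $v$ be standard normal, and use $\mathbf E|T(v,v,\cdot)|^2\ge2|T|^2$ and $\mathbf E(v^TAv)^2\le3(\operatorname{tr}A)^2$. ∎

The radius of the classifier's ball depends on its center, so we freeze the radius over a small cloud of centers. Let $\epsilon_n\to0$ bound the errors in Lemma 4.1 for $\phi=q$ and $\phi=h$. Choose integers $J\to\infty$ so slowly that

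$$
J^2\lambda/\sqrt n\to0,\qquad J^3\epsilon_n\to0 .\tag{11}
$$

Put $\theta=J/\sqrt n$. Write $X=X_0+\theta G$, where $X_0\sim N(0,(1-\theta^2)I)$ and $G\sim N(0,I)$ are independent.

**Lemma 4.4** *There are functions $r_0=r_0(X_0)$ and $s=s(X_0)\ge e^{-\lambda^2}$, with $Js\to0$ uniformly, such that the ball $B_0=X+r_0K$ satisfies:*

*(i) $\gamma(B_0)=\alpha\,(1+O_P(Js))$;*

*(ii) $|b|=O_P(s\sqrt n)$, $\operatorname{tr}A=O_P(sn)$ and $\|A\|_{\rm op}=o_P(sn)$;*

*(iii) $s=O_P(|b|/\sqrt n+e^{-\lambda^2})$.*

*Proof.* A bar denotes the average over $G$ of a quantity evaluated at $x_0+\theta G$, with $x_0$ and the radius fixed. The function $\bar\Phi(x_0,r)$ is smooth, has negative derivative in $r$, and decreases from $\infty$ to 0. So the equation $\bar\Phi(x_0,r_0)=\log(1/\alpha)$ defines a smooth function $r_0(x_0)$. At this radius put

$$
\beta^2=\mathbf E_G|b|^2,\qquad s=\beta/\sqrt n+e^{-\lambda^2}.
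$$

By (10), $\beta^2\le2\lambda^2$, and so $Js\to0$. By F2, $\operatorname{Var}_G\Phi\le\theta^2\beta^2\le J^2s^2$. This proves (i).

Gaussian integration by parts gives $\mathbf E_G[bG^T]=\theta\bar A$. We thus have an orthogonal decomposition

$$
b=\bar b+\theta\bar AG+w,\qquad \beta^2=|\bar b|^2+\theta^2|\bar A|^2+\mathbf E_G|w|^2.\tag{12}
$$

In particular $|\bar A|\le\beta/\theta\le sn/J$.

We bound $\operatorname{tr}\bar A$ through the mean curvature of the level sets of $r_0$. For fixed $r$, the function $\bar\Phi(\cdot,r)$ is even, convex and real-analytic, and tends to infinity. Its gradient $\bar b$ therefore vanishes only at the origin. Elsewhere let $\nu(x_0)=\bar b/|\bar b|$, evaluated at the radius $r_0(x_0)$. Since $\nabla r_0$ is parallel to $\nu$, variation of the radius does not contribute to the divergence of $\nu$, and

$$
\operatorname{div}\nu=\frac{\operatorname{tr}\bar A-\nu^T\bar A\nu}{|\bar b|}\ge0 .
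$$

Integrate by parts on $\{\tau<|x_0|<1/\tau\}$ and let $\tau\to0$. The boundary terms vanish, leaving

$$\mathbf E\operatorname{div}\nu(X_0)=\frac{\mathbf E[X_0\cdot\nu(X_0)]}{1-\theta^2}\le2\sqrt n.$$

It follows that $\operatorname{tr}\bar A\le\beta\operatorname{div}\nu+|\bar A|=O_P(sn)$, and so $\bar t=O_P(sn)$. Markov's inequality gives the first two claims in (ii).

By F2 and Lemma 4.3, $\operatorname{Var}_Gt\le C\theta^2\lambda^2\,\mathbf E_Gt^2$. Since $\theta\lambda\to0$, we have $\mathbf E_Gt^2\le2\bar t^{\,2}$ for large $n$. Applying F2 and Lemma 4.3 again,

$$
\mathbf E_G|A-\bar A|^2\le C\theta^2\lambda^2\bar t^{\,2}.\tag{13}
$$

Thus $\|A\|_{\rm op}\le sn/J+O_P(\theta\lambda sn)=o_P(sn)$, which completes (ii).

The remainder $w$ has mean zero, and its Jacobian in $G$ is $\theta(A-\bar A)$. By F2, (13) and (11),

$$(\mathbf E_G|w|^2)^{1/2}\le C\theta^2\lambda\bar t=O_P(J^2\lambda s)=o_P(s\sqrt n).$$

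Finally, every normal vector $W$ with $\mathbf E|W|^2=1$ satisfies $\mathbf P[|W|\le\tau]\le C\sqrt\tau$. Indeed, if some direction has variance at least $\tau$, the density of that coordinate gives the bound. Otherwise $\operatorname{Var}|W|^2\le4\tau$, and Chebyshev's inequality gives it. Apply this to a multiple of $\bar b+\theta\bar AG$. Then (12) yields $\beta=O_P(|b|)+o_P(s\sqrt n)$, and (iii) follows. ∎

### 4.4 The vote

From now on $b$ is the mean of $\gamma(\cdot\mid B_0)$, and $\omega=(X_0,G)$. The ball $B_0$ depends only on $\omega$, which is independent of $U$. By Lemma 4.4, outside an event of arbitrarily small probability, $B_0$ satisfies the hypotheses of Lemma 4.2 with deterministic bounds. Applying Lemma 4.2 to $q$ and $h$, and using Lemma 4.4(i), we get

$$
\frac1\alpha\int_{B_0}q_U\,d\gamma=1+O_P(Js),\qquad
\frac1\alpha\int_{B_0}h_U\,d\gamma=a_h+\mu\cdot U^Tb+o_P(s),\tag{14}
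$$

where $a_h$ depends only on $\omega$.

We now pass from $B_0$ to the concentric ball $B$, whose radius depends on $U$. Using spheres of the classifier's norm about $X$, divide $\mathbb{R}^n$ into $M=\lceil J/(s\alpha)\rceil$ consecutive shells, each of $\gamma$-measure $1/M\ge e^{-3\lambda^2}$. Call a shell *near* if it is at most $J^3$ places from the shell containing $\partial B_0$. The near shells depend only on $\omega$. By Lemma 4.1 and (11), with probability tending to one,

$$
\sum_{S\text{ near}}\Big(\Big|\int_Sq_U\,d\gamma-\frac1M\Big|+\Big|\int_Sh_U\,d\gamma\Big|\Big)\le\frac1{2M}.
$$

Each near shell then has mass between $1/(2M)$ and $3/(2M)$.

By (14), the region between $B_0$ and $B$ has mass $O_P(Js\alpha)=O_P(J^2/M)$. If it met a shell that is not near, its mass would be at least $J^3/(2M)$. So, with probability tending to one, it consists of whole near shells and parts of at most two further near shells. Since $|h|\le q$, the integral of $h_U$ over this region has modulus at most $4/M\le4s\alpha/J$.

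Combining this with (2), (14) and Lemma 4.4(iii), we obtain

$$
\eta=\eta_0+o_P\Big(\frac{|b|}{\sqrt n}+\frac1m\Big),\qquad \eta_0=P_1+a_h+\mu\cdot U^Tb .\tag{15}
$$

### 4.5 The risk

Suppose that, given some conditioning variables, $V$ has density at most $C/\sigma$, where $\sigma$ is a function of those variables. Then

$$
V'-V=o_P(\sigma+1/m)\quad\Longrightarrow\quad\Pi(V')-\Pi(V)=o_P(1).\tag{16}
$$

To see this, suppose $|V'-V|\le\tau(\sigma+1/m)$. The Lipschitz bound and monotonicity give $|\Pi(V')-\Pi(V)|\le\tau+\Pi(V+\tau\sigma)-\Pi(V-\tau\sigma)$, and the right side has mean at most $(1+2C)\tau$.

By H2, for each fixed $v\ne0$ the variable $\mu\cdot U^Tv$ has density at most $C\sqrt n/|v|$. So (15) and (16) give $\Pi(\eta)-\Pi(\eta_0)=o_P(1)$. The variable $g(U^TX)$ has a fixed integrable law. We may therefore replace $\eta$ by $\eta_0$ in (3), at a cost that tends to zero in $L^1(\mathbf P_U)$.

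Write $b=\kappa X+b_\perp$ with $b_\perp\perp X$. By (10), $\kappa\ge0$. Put $\xi=\mu\cdot U^Tb_\perp$ and

$$
\Psi_\omega(u,\xi)=g(u)\,\Pi(P_1+a_h+\kappa\,\mu\cdot u+\xi).
$$

The integrand in (3) has become $\Psi_\omega(U^TX,\xi)$. A nondecreasing function of $\mu\cdot u$ with values in $[0,1]$ is, almost everywhere, a mixture of indicators of the half-spaces that define $R_{\rm lin}$. Hence

$$
\int\Psi_\omega(u,\xi)\,\gamma_p(du)\le P_1-R_{\rm lin}\qquad\text{for all }\omega\text{ and }\xi .
$$

Let $D_\omega(u,\xi)$ be $\Psi_\omega(u,\xi)$ minus this integral. Then (4) follows from

$$
\mathbf E_U\big|\mathbf E_\omega D_\omega(U^TX,\xi)\big|\to0 .\tag{17}
$$

To prove (17) we may truncate $g$ and assume it bounded, because $U^TX$ has law $\gamma_p$ for every $U$. Let primes denote an independent copy of $\omega$. The second moment of the quantity in (17) is

$$
\mathbf E\big[D_\omega(U^TX,\xi)\,D_{\omega'}(U^TX',\xi')\big].\tag{18}
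$$

Let $X_1$ be the projection of $X$ on the span of $X'$ and $b'_\perp$, so that $|X_1|=O_P(1)$. Let $e$ be the unit vector along $X-X_1$, and put $\tilde b=b_\perp-(b_\perp\cdot e)e$. Since $b_\perp\perp X$, we have $|\tilde b-b_\perp|=o_P(|b_\perp|)$. By (16), we may replace $\xi$ in (18) by $\tilde\xi=\mu\cdot U^T\tilde b$.

The vector $e$ is orthogonal to the span of $X'$, $b'_\perp$ and $\tilde b$. Condition on $\omega$, $\omega'$ and the restriction of $U^T$ to that span. This fixes $\tilde\xi$, $U^TX_1$ and the second factor in (18). Moreover,

$$U^TX=U^TX_1+|X-X_1|\,U^Te,\qquad U^TX_1=o_P(1),\qquad |X-X_1|=\sqrt n\,(1+o_P(1)).$$

By F3, the total variation distance between the conditional law of $U^TX$ and $\gamma_p$ tends to zero in mean. Since $D_\omega(\cdot,\tilde\xi)$ has $\gamma_p$-mean zero, (18) tends to zero. This proves (17), and with it Theorem 3.1. ∎

## 5 Examples

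### 5.1 The Euclidean norm

Here we prove Theorem 3.2. The risk does not depend on $U$, so write the test vector as $(u,z)\in\mathbb{R}^p\times\mathbb{R}^{n-p}$. Let $F_z$ be the distribution function of $|z-Z|^2$, where $Z$ is standard normal. If $B$ has radius $r$, then

$$
\begin{aligned}
\alpha&=\int q(y)F_z(r^2-|u-y|^2)\,\gamma_p(dy),\\
\eta-P_1&=\frac1\alpha\int h(y)F_z(r^2-|u-y|^2)\,\gamma_p(dy).
\end{aligned}\tag{19}
$$

*Part (a).* In probability, $\alpha\to1/2$ and $|z|^2/n\to1$. The variance of $|z-Z|^2$ is thus asymptotic to $6n$. Its standardized density converges uniformly to the normal density. This follows by Fourier inversion, because the characteristic function of $|z-Z|^2$ has modulus at most $(1+4\tau^2)^{-(n-p)/4}$.

The first equation in (19) now gives $F_z(r^2)\to1/2$. Since $\int h\,d\gamma_p=0$, dominated convergence in the second equation gives, in probability,

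$$
\sqrt n\,(\eta-P_1)\to-\frac2{\sqrt{12\pi}}\int|u-y|^2h(y)\,\gamma_p(dy)=a\,\mu\cdot u+a',
$$

where $a>0$ and $a'$ are constants.

Choose a finite $t$ for which the half-space $\{\mu\cdot u>t\}$ has risk at most $R_{\rm lin}+\varepsilon/2$. Take the quota $j=\lceil k(P_1+(at+a')/\sqrt n)\rceil$. By Hoeffding's inequality, the probability of disagreeing with this half-space at $u$ has upper limit at most $\exp(-2Ca^2(\mu\cdot u-t)^2)$. For large $C$, the average of this bound over $u$ is less than $\varepsilon/2$.

*Part (b).* Write $F_z(\tau)=\tau^{(n-p)/2}\int_{|w|\le1}\gamma_{n-p}(z+\sqrt\tau\,w)\,dw$. Differentiation gives

$$
(\log F_z)'(\tau)\ge\frac{n-p}{2\tau}-\frac{|z|}{2\sqrt\tau}-\frac12 .
$$

Suppose that $n\ge2p$, $|z|^2\le2n$ and $\tau\le\rho^2n$, with $\rho$ small. The right side is then at least a number $L(\rho)$ that tends to infinity as $\rho\to0$.

The kernel $F_z(r^2-|u-y|^2)$ in (19) is a positive mixture of indicators of balls about $u$. Fix $\zeta>0$, and let $\pi_\zeta(u)$ be the probability of $\{|y-u|\le\zeta\}$ under $P_1f_1+P_2f_2$. If $r\le\rho\sqrt n$, the balls of radius greater than $2\zeta$ contribute a fraction at most $e^{-3\zeta^2L(\rho)}/\pi_\zeta(u)$ of $\alpha$. By the Lebesgue differentiation theorem, for almost every test value $u$, $\eta$ tends to the posterior probability of class 1 as $\rho\to0$. The convergence is uniform in such $n$, $z$ and $r$.

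For fixed $u$ and $\rho$ and large $n$, the ball of radius $\rho\sqrt n$ has mass at least $\pi_1(u)F_z(\rho^2n-1)\ge e^{-C_\rho n}$. If $C>C_\rho$ and $k$ is fixed, then $r\le\rho\sqrt n$ with probability tending to one. Choose $k$ so that the infinite-sample risk is at most $R_B+\varepsilon/2$ [4], then choose $\rho$ small, and then choose $C$. ∎

### 5.2 Normal distributions

Let the priors be equal, and let $f_1,f_2$ be normal with means $\pm d/2\neq0$ and common covariance $0\prec\Sigma\prec2I$. Both hypotheses hold. With $Q$ the standard normal tail function,

$$
R_B=Q\Big(\tfrac12\sqrt{d^T\Sigma^{-1}d}\Big),\qquad R_{\rm lin}=Q\Big(\frac{|d|^2}{2\sqrt{d^T\Sigma d}}\Big).
$$

By Cauchy–Schwarz, these agree exactly when $d$ is an eigenvector of $\Sigma$.

The normal example of [15] has $\Sigma=I$, so it belongs to this exceptional case. A sample of size $O(n)$ brings its risk within any fixed tolerance of $R_B$.

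By contrast, take $p=2$, $\Sigma=\operatorname{diag}(1,\,0.0025)$ and $d=(0.3,\,0.3)$. Then $R_B\approx0.0013$ and $R_{\rm lin}\approx0.382$. The Bayes boundary is a hyperplane and the classes barely overlap. Yet in every norm and for every $k$, an orientation-averaged risk of $0.38$ requires a sample of exponential size.

### 5.3 Deterministic labels

Let $X$ be standard normal and $p=1$. Assign $X$ to class 1 exactly when $U^TX\in(-\infty,-1)\cup(0,1)$. The priors are equal, and $\mu=\gamma_1(0)-2\gamma_1(1)<0$. Here $R_B=0$, while $R_{\rm lin}=\frac12-Q(1)\approx0.341$.

In this example unlabeled data are independent of $U$. The exponential bound therefore also applies to every norm learned from a separate unlabeled sample, however large.

## 6 Concluding remarks

For randomly oriented problems satisfying H1 and H2, the risk $R_{\rm lin}$ separates linear from exponential sample size, and no norm fixed in advance moves this threshold. Specht [17] observed that Gaussian window rules become linear as the window widens. Theorem 3.1 shows that high dimension imposes the same limitation on nearest-neighbor voting in every norm. The comparison of $A$ with $b$ in Section 4.3 is in the spirit of Talagrand's comparison of the first two Fourier levels of an increasing set [20]. The matrix $A$ is closely related to the convex influences of [5].

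The result has definite limits. By a union bound, it covers selection from a list of classifiers of bounded length using an independent validation sample. It does not cover unrestricted tuning of the norm, $k$ or the quota on labeled data. We make no claim about problems with equal class means, about problems aligned with the coordinate axes, or about dissimilarities with nonconvex balls. The best constant in the exponent of (1) remains undetermined.
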